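\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\kprop}[1]{\kappa_{#1}^{\mathrm{prop}}}

\title{An Elementary Proof of the Exact Cut Complexity of\\ Equal-Length Proportional Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider dividing the cake $[0,1]$ among $n$ agents with nonatomic probability measures so that every bundle has length $1/n$ and is worth at least $1/n$ to its owner.
Kawase, Roy, and Sanpui showed that the worst-case number of cuts for this task is exactly $2n-2$.
Their upper bound rests on a constrained necklace-splitting theorem from equivariant topology.
We give a short, self-contained proof that uses only the intermediate value theorem and an augmenting-path argument, and that treats all $n$ alike.
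The proof is constructive.
In the Robertson--Webb model, it gives an equal-length allocation with at most $2n-2$ cuts and values at least $1/n-\varepsilon$ after $O(n^3\log(1/\varepsilon))$ queries, for $0<\varepsilon\le1/2$.
When two-knife queries are also allowed, it gives an exact allocation with at most $2n-2$ cuts for every $n$, which answers a question of the same authors.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Cake cutting models the division of a heterogeneous resource among agents who disagree about the value of its parts.
Its oldest fairness guarantee is proportionality: each of $n$ agents should receive at least a $1/n$ fraction of the total value, as measured by that agent \cite{steinhaus}.
On an interval, $n-1$ cuts are enough to achieve this \cite{dubins_spanier}.

When the resource is working time or land, one may also want the shares to have the same size.
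On the cake $[0,1]$, this means that every bundle has length $1/n$.
Bundles may then have to be disconnected, and the question is how many cuts are unavoidable.

Kawase, Roy, and Sanpui \cite[Theorem~4]{krs} proved that the answer is $2n-2$; the result first appeared in the conference paper of Kawase and Sanpui \cite{ks}.
Their proof of the upper bound, the only one we know of, depends on a topological theorem for prime powers.
This paper shows that the intermediate value theorem is all the topology that is needed.

\subsection{Our Results}\label{sec:results}

Write $\kprop{n}$ for the smallest $q$ such that every profile of $n$ nonatomic probability measures on $[0,1]$ has an equal-length proportional allocation with at most $q$ cuts.
We give a new proof that $\kprop{n}=2n-2$ for all $n\ge1$ (Theorem~\ref{thm:main}).

The idea is as follows.
Mark off $n$ consecutive blocks of length $1/n$, and say that an agent accepts a set if she values it at least $1/n$.
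If some block is accepted by nobody, slide it toward an accepted block, and give it to the first agent who accepts it.
If every block is accepted by somebody, a matching argument hands out some blocks so that no waiting agent accepts any of them.
Either way, the waiting agents value each removed bundle at most $1/n$ (Lemma~\ref{lem:window}).
We close the gaps and repeat.
Every bundle is an interval of the cake that remains at its turn, so it costs at most two cuts, and the last bundle costs none.

The proof yields two protocols for arbitrary nonatomic valuations, each with exact lengths and at most $2n-2$ cuts.
For $0<\varepsilon\le 1/2$, the first guarantees value $1/n-\varepsilon$ using $O(n^3\log(1/\varepsilon))$ Robertson--Webb queries and polynomially many operations on real numbers (Theorem~\ref{thm:approx}).
The second is exactly proportional and uses $O(n^3)$ Robertson--Webb queries and at most $n-1$ two-knife queries (Theorem~\ref{thm:knife}).
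This settles the second of the two open questions in the conclusion of \cite{krs}.

\subsection{Related Work}\label{sec:related}

The closest work is that of Kawase, Roy, and Sanpui \cite{krs}.
For a prime power $r$ dividing $n$, they construct an equivariant fractional assignment of the agents to $r$ bundles and balance it by the constrained necklace-splitting theorem of Joji\'c, Panina, and \v{Z}ivaljevi\'c \cite{jpz}.
They then round it by Hall's theorem, pass to a limit, and recurse inside each bundle.
Our proof has no configuration space, fractional assignment, limit, or factorization of $n$.
Their method also gives envy-freeness with $2n-2$ cuts when $n$ is a prime power, which ours does not.
Their lower bound, which they relate to an instance of Barman, Ebadian, Latifian, and Shah \cite{barman}, is already elementary, and we include it only for completeness.

Serving some agents through a matching and recursing on the others is the lone-divider method of Kuhn \cite{kuhn}.
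Aigner-Horev and Segal-Halevi \cite{efm} formulate it in terms of envy-free matchings.
Lemma~\ref{lem:matching} is a special case of their Corollary~1.4(b), which they attribute to Luria.
The lone-divider method is also used in \cite[Theorem~11]{krs}, with the same invariant as here.
There, one agent divides the remaining cake into bundles of equal length and equal value.
These bundles need not be intervals of the remaining cake, and the resulting bound is $O(n\log n)$ cuts.

Our contribution is the observation that the divider can be dropped.
The matching step only needs each block to be accepted by \emph{some} agent, and a block accepted by none provides the starting point for a moving knife.
Stopping at the first acceptance is the rule of Dubins and Spanier \cite{dubins_spanier}.
Sliding an interval of length $1/n$ between two blocks is the usual proof of the universal chord theorem \cite{levy}.
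A sliding interval of half the length also appears in \cite[Theorem~10]{krs}, where it gives $2n-2$ cuts when $n$ is a power of two.

For approximate proportionality, \cite[Theorem~9]{krs} attains $2n-2$ cuts with $O(n^2/\varepsilon)$ queries and an enumeration that may take exponential time.
The polynomial-time variant \cite[Proposition~4]{krs} uses $O(n^2/\varepsilon)$ cuts.
Compared with the former, our query bound has an extra factor $n$ but is logarithmic in $1/\varepsilon$.
We obtain it by simulating a moving knife with Robertson--Webb queries, an approach studied in general by Br\^anzei and Nisan \cite{branzei_nisan}.

\section{Preliminaries}\label{sec:preliminaries}

The valuations $v_1,\dots,v_n$ of the agents are nonatomic Borel probability measures on $[0,1]$, and $\lambda$ is Lebesgue measure.
A measurable partition $(A_1,\dots,A_n)$ of $[0,1]$ is an \emph{equal-length} allocation if $\lambda(A_i)=1/n$ for all $i$, and a \emph{proportional} allocation if $v_i(A_i)\ge1/n$ for all $i$.
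Cuts at $0<t_1<\dots<t_q<1$ produce the \emph{pieces} $[0,t_1],(t_1,t_2],\dots,(t_q,1]$.
An allocation \emph{uses at most $q$ cuts} if its bundles are unions of the pieces produced by some set of at most $q$ cuts.
The point $0$ has no length or value, so we divide $(0,1]$ and attach $0$ to the leftmost piece at the end.

A \emph{subcake} is a nonempty finite union $C$ of intervals $(a,b]\subseteq(0,1]$.
The function $p(z)=\lambda(C\cap(0,z])$ closes the gaps of $C$: it translates each component and maps $C$ bijectively onto $(0,\lambda(C)]$.
Following the notation of \cite{krs}, put $C\langle x,y\rangle=\{z\in C: x<p(z)\le y\}$.
The \emph{windows} of $C$ are the sets
\[
  W_t=C\langle t,\,t+1/n\rangle \qquad (0\le t\le\lambda(C)-1/n).
\]
They have length $1/n$ and the following two properties.
\begin{itemize}
  \item[(W1)] Each window equals $C\cap(a,b]$ for some $0\le a<b\le 1$, because $p$ is continuous and nondecreasing on $[0,1]$.
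  \item[(W2)] The value $v_i(W_t)$ is continuous in $t$.
  Indeed, $p$ is injective on $C$, so it carries the restriction of $v_i$ to $C$ to a measure without atoms.
  The distribution function $G_i(x)=v_i(C\langle0,x\rangle)$ of that measure is therefore continuous, and $v_i(W_t)=G_i(t+1/n)-G_i(t)$.
\end{itemize}

\section{Envy-Free Matchings}\label{sec:matching}

We need one known fact about bipartite graphs \cite{efm}, which we prove directly.

\begin{lemma}\label{lem:matching}
Consider a bipartite graph between $m\ge1$ agents and $m$ blocks in which every block has a neighbor.
Then there is a nonempty matching such that no unmatched agent is adjacent to a matched block.
\end{lemma}

\begin{proof}
Take a maximum matching $M$.
If it is perfect, we are done.
Otherwise, fix an unmatched block $B$, and let $R$ be the set of agents reachable from $B$ by a path whose edges lie alternately outside and inside $M$.
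The set $R$ is nonempty because $B$ has a neighbor.
Every agent in $R$ is matched by $M$, since otherwise switching the edges along her path would enlarge $M$.
Suppose that an agent $j$ is adjacent to the partner $B'$ of some $i\in R$.
Then either $j$ lies on the path from $B$ to $i$, or that path extends through $B'$ to $j$.
In both cases $j\in R$.
Hence the edges of $M$ that meet $R$ form the required matching.
\end{proof}

\section{Exact Cut Complexity for Proportionality}\label{sec:main}

We first recall the lower bound of \cite[Proposition~1]{krs}.
We then show how to serve at least one agent without harming the others, and iterate this step.

\begin{proposition}\label{prop:lower}
The inequality $\kprop{n}\ge2n-2$ holds for all $n\ge1$.
\end{proposition}

\begin{proof}
Let $n\ge2$, and give every agent the uniform probability measure on $[0,1/n]$.
In an equal-length proportional allocation, the $n$ bundle values sum to $1$, so each is exactly $1/n$.
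Each bundle thus has length $1/n^2$ in $(0,1/n)$ and length $1/n-1/n^2>0$ in $(1/n,1)$.
An open interval containing $c$ cuts meets only $c+1$ pieces.
Both of these disjoint intervals meet all $n$ bundles, so each contains at least $n-1$ cuts.
\end{proof}

\subsection{The Window Lemma}\label{sec:window}

A \emph{subinstance} is a pair $(C,S)$ of a subcake $C$ and a set $S$ of $m\ge1$ agents such that
\[
  \lambda(C)=m/n \qquad\text{and}\qquad v_i(C)\ge m/n\quad\text{for all } i\in S.
\]
Its \emph{blocks} are the $m$ windows $W_0,W_{1/n},\dots,W_{(m-1)/n}$, which partition $C$.

\begin{lemma}\label{lem:window}
For every subinstance $(C,S)$, there are a nonempty set $R\subseteq S$ and pairwise disjoint windows $A_i$ $(i\in R)$ of $C$ such that
\[
  v_i(A_i)\ge 1/n \quad\text{and}\quad v_j(A_i)\le 1/n
  \qquad\text{for all } i\in R \text{ and } j\in S\setminus R.
\]
\end{lemma}

\begin{proof}
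Put $g(t)=\max_{i\in S}v_i(W_t)$, which is continuous by (W2).
The $m$ blocks are together worth at least $m/n$ to any agent in $S$, so some block $W_t$ has $g(t)\ge1/n$.

\emph{Case 1: some block $W_s$ has $g(s)<1/n$.}
The intermediate value theorem gives a position $u$ between $s$ and $t$ with $g(u)=1/n$.
Choose an agent $i$ attaining this maximum, and take $R=\{i\}$ and $A_i=W_u$.

\emph{Case 2: every block $W_s$ has $g(s)\ge1/n$.}
Join each agent in $S$ to the blocks that she values at least $1/n$.
Every block has a neighbor, so Lemma~\ref{lem:matching} applies.
Let $R$ be the set of agents matched by that lemma, and let $A_i$ be the block matched to $i$.
An agent $j\in S\setminus R$ is adjacent to no $A_i$, which means that $v_j(A_i)<1/n$.
\end{proof}

\subsection{Iteration and Cut Count}\label{sec:iteration}

\begin{theorem}[\cite{krs,ks}]\label{thm:main}
The equality $\kprop{n}=2n-2$ holds for all $n\ge1$.
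\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lower}, only the upper bound remains.
We proceed in rounds, starting from the subinstance $((0,1],\{1,\dots,n\})$.
In each round, apply Lemma~\ref{lem:window} to the current subinstance $(C,S)$, and give $A_i$ to agent $i$ for each $i\in R$.
By (W1), the remainder $C'=C\setminus\bigcup_{i\in R}A_i$ is a finite union of intervals $(a,b]$.
It satisfies
\begin{equation}\label{eq:invariant}
  \lambda(C')=\frac{|S|-|R|}{n}
  \qquad\text{and}\qquad
  v_j(C')=v_j(C)-\sum_{i\in R}v_j(A_i)\ge\frac{|S|-|R|}{n}
  \quad(j\in S\setminus R).
\end{equation}
If $R\ne S$, we continue with the smaller subinstance $(C',S\setminus R)$.
If $R=S$, then $C'$ has length zero and is therefore empty.
Thus, after at most $n$ rounds, we have an equal-length proportional allocation.

To count cuts, renumber the agents in the order in which they were served, with any order inside a round.
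The subcake of a round is the complement of the bundles from earlier rounds, and the bundles of one round are disjoint.
Hence (W1) gives intervals $J_k=(a_k,b_k]$ with
\[
  A_k=J_k\setminus(A_1\cup\dots\cup A_{k-1}) \qquad (k=1,\dots,n-1).
\]
Cut at those endpoints of $J_1,\dots,J_{n-1}$ that lie in $(0,1)$.
This makes at most $2n-2$ cuts, and each $J_k$ is a union of pieces.
By induction on $k$, so is each of $A_1,\dots,A_{n-1}$.
So is $A_n$, the complement of their union.
\end{proof}

\section{Approximation in the Robertson--Webb Model}\label{sec:rw}

We now turn the proof into a protocol, in the version of the Robertson--Webb model used in \cite{krs}.
The query $\textsc{Eval}_i(z)$ reports $v_i([0,z])$, and $\textsc{Cut}_i(y)$ reports the least $z$ with $v_i([0,z])=y$.
Exact computation with coordinates requires no queries.
Only the boundaries of the final allocation count as cuts.
No finite deterministic protocol in this model solves the exact problem \cite[Theorem~8]{krs}, so we allow an error in the values.

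Windows are cheap to evaluate.
Whenever a window $C\cap(a,b]$ is assigned, we ask every agent an \textsc{Eval} query at $a$ and at $b$, for $O(n^2)$ queries overall.
The values $v_i([0,z])$ are then known at all endpoints $z$ of components of the current subcake.
Consequently, one \textsc{Eval} query gives $G_i(x)$, and one \textsc{Cut} query solves $G_i(x)=y$ for a given $0<y\le v_i(C)$.
In particular, $O(n^2)$ queries per round give the values of all blocks.
These values determine which case of Lemma~\ref{lem:window} applies, and they suffice to carry out Case~2.

\begin{theorem}\label{thm:approx}
Let $0<\varepsilon\le1/2$.
There is a deterministic protocol that, for any nonatomic valuations, finds an equal-length allocation with at most $2n-2$ cuts and $v_i(A_i)\ge1/n-\varepsilon$ for all $i$.
It uses $O(n^3\log(1/\varepsilon))$ Robertson--Webb queries, and its number of operations on real numbers is polynomial in $n$ and $\log(1/\varepsilon)$.
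\end{theorem}

\begin{proof}
Run the rounds of Theorem~\ref{thm:main}.
Neither \eqref{eq:invariant} nor the cut count uses the value of a window to its recipient.
In Case~1, it is therefore enough to find a position $s$ with $1/n-\varepsilon\le g(s)\le1/n$ and to give $W_s$ to an agent attaining $g(s)$.

We maintain positions $s$ and $t$ with $g(s)<1/n\le g(t)$, starting from the two blocks in Case~1.
Let $D$ be the region swept by the leading end of the window as it moves from $s$ to $t$:
\[
  D=\begin{cases}
    C\langle s+1/n,\,t+1/n\rangle & \text{if } s<t,\\
    C\langle t,s\rangle & \text{if } t<s.
  \end{cases}
\]
Then $W_t\setminus W_s\subseteq D$.
While $g(s)<1/n-\varepsilon$, perform the following step.
Choose $i\in S$ with $v_i(W_t)\ge1/n$, and note that $v_i(D)\ge v_i(W_t)-v_i(W_s)>\varepsilon$.
With $O(1)$ queries, find a position $u$ between $s$ and $t$ at which the leading end splits $D$ into two parts of equal value to $i$.
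Compute $g(u)$ with $O(n)$ queries.
Replace $s$ by $u$ if $g(u)<1/n$, and replace $t$ by $u$ otherwise.

The new region $D$ is one of the two parts.
Thus the step halves $v_i(D)$ and does not increase $v_j(D)$ for any $j$.
Since $v_i(D)\le1$ initially, each agent is chosen at most $\lceil\log_2(1/\varepsilon)\rceil$ times.
The loop therefore ends with a suitable $s$ after $O(n^2\log(1/\varepsilon))$ queries.
There are at most $n$ rounds, which gives the query bound.
Apart from arithmetic on the $O(n)$ components of $C$ and on the answers, a round needs at most one maximum matching and one graph search.
\end{proof}

\section{Two-Knife Augmentation}\label{sec:knife}

The augmented model of \cite{krs} includes a two-knife query called \textsc{MoveLength}, of which we need the following special case.
We name a set of agents, a threshold, and two windows $W_s$ and $W_t$ of the current subcake.
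All the named agents must value $W_s$ below the threshold, and at least one must value $W_t$ at or above it.
The window slides from position $s$ toward position $t$, and the query reports the first position at which its value to some named agent reaches the threshold.

\begin{theorem}\label{thm:knife}
For every $n\ge1$ and any nonatomic valuations, an equal-length proportional allocation with at most $2n-2$ cuts can be found with at most $n-1$ \textnormal{\textsc{MoveLength}} queries and $O(n^3)$ \textnormal{\textsc{Eval}} queries.
\end{theorem}

\begin{proof}
Run the rounds of Theorem~\ref{thm:main}, evaluating the blocks as in Section~\ref{sec:rw}.
In Case~1, make one \textsc{MoveLength} query from $W_s$ to $W_t$ with agent set $S$ and threshold $1/n$.
It reports the first position $u$ with $g(u)\ge1/n$.
Since $g$ is continuous and $g(s)<1/n$, we have $g(u)=1/n$, and $O(n)$ further \textsc{Eval} queries identify a recipient.
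Each round thus uses $O(n^2)$ \textsc{Eval} queries.
Case~1 requires at least two remaining agents and serves one of them, so it occurs at most $n-1$ times.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The bound of $2n-2$ cuts follows from a single dichotomy: either a block accepted by nobody can be slid until it is first accepted, or the blocks admit a nonempty envy-free matching.
The same dichotomy gives an approximate Robertson--Webb protocol and an exact two-knife protocol within this cut bound.
An agent served early may envy one served later, so the argument does not address the other question of \cite{krs}, whether $2n-2$ cuts suffice for equal-length envy-free division for every $n$.

\begin{thebibliography}{10}

\bibitem{efm}
E.~Aigner-Horev and E.~Segal-Halevi.
Envy-free matchings in bipartite graphs and their applications to fair division.
\emph{Information Sciences}, 587:164--187, 2022.
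Numbering as in arXiv:1901.09527.

\bibitem{barman}
S.~Barman, S.~Ebadian, M.~Latifian, and N.~Shah.
Fair division with market values.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 39(13):13589--13596, 2025.

\bibitem{branzei_nisan}
S.~Br\^anzei and N.~Nisan.
The query complexity of cake cutting.
In \emph{Advances in Neural Information Processing Systems 35 (NeurIPS 2022)}, 2022.

\bibitem{dubins_spanier}
L.~E. Dubins and E.~H. Spanier.
How to cut a cake fairly.
\emph{The American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem{jpz}
D.~Joji\'c, G.~Panina, and R.~T. \v{Z}ivaljevi\'c.
Splitting necklaces, with constraints.
\emph{SIAM Journal on Discrete Mathematics}, 35(2):1268--1286, 2021.

\bibitem{krs}
Y.~Kawase, B.~Roy, and M.~A. Sanpui.
Exact cut complexity of equal-length proportional cake cutting.
arXiv:2610.19733, 2026.

\bibitem{ks}
Y.~Kawase and M.~A. Sanpui.
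Exact cut complexity of equal-length proportional cake cutting.
In \emph{51st International Symposium on Mathematical Foundations of Computer Science (MFCS 2026)}, volume 386 of \emph{LIPIcs}, pages 34:1--34:16, 2026.

\bibitem{kuhn}
H.~W. Kuhn.
On games of fair division.
In M.~Shubik, editor, \emph{Essays in Mathematical Economics in Honor of Oskar Morgenstern}, pages 29--37. Princeton University Press, 1967.

\bibitem{levy}
P.~L\'evy.
Sur une g\'en\'eralisation du th\'eor\`eme de Rolle.
\emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}, 198:424--425, 1934.

\bibitem{steinhaus}
H.~Steinhaus.
Sur la division pragmatique.
\emph{Econometrica}, 17:315--319, 1949.

\end{thebibliography}

\end{document}
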